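# Knowledge and Time in Monodic First-Order Logic: A Short Completeness Proof without Interaction, and Non-Axiomatisability under Perfect Recall or No Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We re-examine the completeness theorem of Belardinelli and Lomuscio (2012) for monodic first-order temporal-epistemic logic over quantified interpreted systems. The theorem is false as stated, and we determine which of its cases can be repaired. For the four classes of systems that assume neither *perfect recall* nor *no learning*, the calculi become complete, with or without common knowledge, once the Barcan formula for the next-time operator is added. We prove this by a short canonical construction without quasimodels, and we show that the addition is necessary. For each of the other twelve classes, monodic validity is $\Pi^1_1$-hard, even with one agent and one variable, so no sound and complete recursive axiomatisation exists.

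## 1. Introduction

Logics of knowledge and time are a standard means of specifying multi-agent systems (Fagin, Halpern, Moses, & Vardi, 1995). Their validities depend on whether the agents have perfect recall, whether they can learn, whether they operate synchronously, and whether all runs begin in the same state. In the propositional case, Halpern, van der Meyden, and Vardi (2004) axiomatised every combination of these assumptions that admits an axiomatisation.

With quantifiers, even the purely temporal validities cease to be recursively enumerable. A well-known remedy is to keep only the *monodic* formulas, in which each modal subformula has at most one free variable. The main theorem of Belardinelli and Lomuscio (2012, Theorem 2) asserts that this restriction is enough to carry the propositional completeness results over to first-order logic.

This paper looks for a simpler proof of that theorem. No proof of the full statement is possible, because the statement is false. We give a short proof of the part that can be repaired, and we show that no other part can be.

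### 1.1 State of the Art

Hodkinson, Wolter, and Zakharyaschev (2000) introduced monodic temporal logic. They also showed that, without monodicity, the two-variable monadic fragment is not recursively enumerable. Complete monodic calculi were given for linear time by Wolter and Zakharyaschev (2002), and for common knowledge by Sturm, Wolter, and Zakharyaschev (2000); see also Gabbay, Kurucz, Wolter, and Zakharyaschev (2003). Belardinelli and Lomuscio (2011) treated the two together, without interaction. These are the closest predecessors of our positive result. They rely on *quasimodels*: one first arranges finite descriptions of states into a frame, then constructs individuals as functions on that frame, and finally converts the result into a model.

Combinations of three interacting dimensions are known to behave badly (Gabbay et al., 2003). For example, the one-variable fragment of first-order CTL\* is undecidable (Hodkinson, Wolter, & Zakharyaschev, 2002). Our negative result is of this kind, the dimensions being time, knowledge and individuals. We know of no earlier work that draws this consequence for the theorem under discussion.

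### 1.2 The Present Contribution

Throughout, the domain is constant, constants are rigid, and there are no function symbols or equality, as in the original theorem. We prove three results.

1. None of the original calculi derives the Barcan formula for next-time, so none is complete as defined (Proposition 1).
2. With that formula added, the basic calculi are complete for the four classes that assume neither perfect recall nor no learning (Theorem 1).
3. For the other twelve classes, the monodic validities are not recursively enumerable (Theorem 2).

In the second result our contribution is the proof. We fix a countable domain at the outset and let a world be a Henkin set with a naming of that domain. A single lemma then supplies the temporal and the epistemic successors. There are no quasimodels, individuals constructed as functions, surrogate predicates, indexed types for constants, or intermediate semantics. One model serves all four classes. The only background fact used is the Lindenbaum–Henkin extension lemma.

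Several ingredients are borrowed. Types, the formulas $\alpha$ and $\beta$ below, the matching of types in neighbouring states, and the duplication of individuals come from the quasimodel literature. The use of a disjunction of reachable descriptions as an invariant follows Kozen and Parikh (1981) and Halpern and Moses (1992). Padding runs with dummy states follows Halpern et al. (2004). Our treatment of constants is a form of the "constant flooding" of Degtyarev, Fisher, and Konev (2003).

The third result adapts the tiling argument of Hodkinson et al. (2000). It represents a binary relation by possible worlds, in the manner of Kripke (1962). It keeps runs in step by an alternating proposition, a device used by Halpern and Vardi (1989).

#### 1.2.1 Structure of the Paper

Section 2 recalls the languages and their semantics. Section 3 presents the calculi and states the results. Section 4 proves completeness, Section 5 proves non-axiomatisability, and Section 6 concludes.

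## 2. First-Order Temporal-Epistemic Logics

The definitions in this section are those of Belardinelli and Lomuscio (2012).

### 2.1 The Languages

Fix agents $1,\dots,m$, where $m\ge1$. There are countably many variables, constants, and predicate symbols of each arity $k\geq 0$. A *term* is a variable or a constant.

**Definition 1.** The language $\mathcal L_m$ is given by
$$\phi ::= P(t_1,\dots,t_k)\mid\neg\phi\mid\phi\to\phi\mid\forall x\phi\mid\bigcirc\phi\mid\phi\,\mathcal U\,\phi\mid K_i\phi .$$
The language $\mathcal{LC}_m$ also allows $C\phi$.

The other connectives, $\exists$, $F$ (now or later) and $G$ (from now on) are defined as usual, and $\bot$ is a fixed contradictory sentence. We put $\bar K_i\phi=\neg K_i\neg\phi$ and $E\phi=\bigwedge_iK_i\phi$. The formula $\phi[x/t]$ results from replacing all free occurrences of $x$ by $t$, avoiding capture.

### 2.2 Quantified Interpreted Systems

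A *global state* is a tuple $\langle l_e,l_1,\dots,l_m\rangle$ of local states, one for the environment and one for each agent. A *run* is a function from $\mathbb N$ to global states.

**Definition 2** (QIS). A *quantified interpreted system* $\mathcal P=\langle\mathcal R,\mathcal D,I\rangle$ consists of a non-empty set $\mathcal R$ of runs, a non-empty domain $\mathcal D$, and an interpretation $I$. The interpretation gives an element $I(c)\in\mathcal D$ for each constant $c$, and a relation $I(P,r(n))\subseteq\mathcal D^k$ for each $k$-ary $P$ and each global state $r(n)$.

A *point* is a pair $(r,n)\in\mathcal R\times\mathbb N$. We write $(r,n)\sim_i(r',n')$ when agent $i$ has the same local state in $r(n)$ and $r'(n')$.

Satisfaction under an assignment $\sigma$ is written $(\mathcal P^\sigma,r,n)\models\phi$. It is classical for atoms, connectives and quantifiers. With $\sigma$ fixed, the modal clauses at $(r,n)$ are as follows.

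- $\bigcirc\psi$ holds iff $\psi$ holds at $(r,n+1)$.
- $\psi\,\mathcal U\chi$ holds iff, for some $n'\ge n$, $\chi$ holds at $(r,n')$ and $\psi$ holds at $(r,j)$ whenever $n\le j<n'$.
- $K_i\psi$ holds iff $\psi$ holds at all points $\sim_i$-related to $(r,n)$.
- $C\psi$ holds iff $\psi$ holds at all points reachable from $(r,n)$ along $\bigcup_i\sim_i$.

A formula is *valid* on a class of QIS if it holds at all points of all members under all assignments.

**Definition 3.** We consider four properties of a QIS. The first three are required for every agent $i$ and all $(r,n)\sim_i(r',n')$.

- *Synchronicity* ($sync$): $n=n'$.
- *Perfect recall* ($pr$): if $n>0$, then either $(r,n-1)\sim_i(r',n')$, or there is $k<n'$ with $(r,n-1)\sim_i(r',k)$ and $(r,n)\sim_i(r',j)$ for all $k<j\le n'$.
- *No learning* ($nl$): either $(r,n+1)\sim_i(r',n')$, or there is $k>n'$ with $(r,n+1)\sim_i(r',k)$ and $(r,n)\sim_i(r',j)$ for all $n'\le j<k$.
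- *Unique initial state* ($uis$): all runs agree at time $0$.

For $X\subseteq\{pr,nl,sync,uis\}$, the class $\mathcal{QIS}^X_m$ consists of the $m$-agent QIS with all the properties in $X$.

### 2.3 The Monodic Fragment

**Definition 4.** A formula is *monodic* if every subformula whose main operator is $\bigcirc$, $\mathcal U$, $K_i$ or $C$ has at most one free variable. The monodic parts of the two languages are $\mathcal L^1_m$ and $\mathcal{LC}^1_m$.

Both fragments are closed under Boolean connectives, quantification, and substitution of terms.

## 3. Axiomatisations

**Definition 5.** The system $\mathrm{QKT}_m$ has the following axioms and rules, over $\mathcal L_m^1$.

| Name | Axiom or rule |
|---|---|
| Taut, MP | propositional tautologies and modus ponens |
| Ex | $\forall x\phi\to\phi[x/t]$ |
| Gen | from $\phi\to\psi$ infer $\phi\to\forall x\psi$, if $x$ is not free in $\phi$ |
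| K | $\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)$ |
| Nec | from $\phi$ infer $\Box\phi$ |
| T1 | $\bigcirc\neg\phi\leftrightarrow\neg\bigcirc\phi$ |
| T2 | $\phi\,\mathcal U\psi\leftrightarrow\psi\vee(\phi\wedge\bigcirc(\phi\,\mathcal U\psi))$ |
| T3 | from $\chi\to\neg\psi\wedge\bigcirc\chi$ infer $\chi\to\neg(\phi\,\mathcal U\psi)$ |
| T, 4, 5 | $K_i\phi\to\phi$, $\quad K_i\phi\to K_iK_i\phi$, $\quad\neg K_i\phi\to K_i\neg K_i\phi$ |

Here and below, $\Box$ ranges over $\bigcirc,K_1,\dots,K_m$. The system $\mathrm{QKTC}_m$, over $\mathcal{LC}^1_m$, has in addition:

| Name | Axiom or rule |
|---|---|
| C1 | $C\phi\leftrightarrow\phi\wedge EC\phi$ |
| C2 | from $\phi\to\psi\wedge E\phi$ infer $\phi\to C\psi$ |

We use the standard forms of Ex and Gen. The original prints the premise of Gen as $\phi\to\psi[x/t]$ and leaves the restriction on $t$ unstated. Without a restriction the rule would derive $P(c)\to\forall xP(x)$, contrary to the soundness theorem of that paper.

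Superscripts on the name of a system indicate which of the following interaction axioms are added.

| Name | Axiom |
|---|---|
| KT1 | $K_i\phi\wedge\bigcirc(K_i\psi\wedge\neg K_i\chi)\to\bar K_i((K_i\phi)\,\mathcal U((K_i\psi)\,\mathcal U\neg\chi))$ |
| KT2 | $K_i\bigcirc\phi\to\bigcirc K_i\phi$ |
| KT3 | $(K_i\phi)\,\mathcal UK_i\psi\to K_i((K_i\phi)\,\mathcal UK_i\psi)$ |
| KT4 | $\bigcirc K_i\phi\to K_i\bigcirc\phi$ |
| KT5 | $K_i\phi\leftrightarrow K_j\phi$ |

The original theorem asserts that each system in Table 1 proves all the monodic formulas of its language that are valid on any one of the classes in its row.

| Row | Systems | Sets $X$ |
|---|---|---|
| 1 | $\mathrm{QKT}_m$, $\mathrm{QKTC}_m$ | all subsets of $\{sync,uis\}$ |
| 2 | $\mathrm{QKT}^1_m$ | $\{pr\}$, $\{pr,uis\}$ |
| 3 | $\mathrm{QKT}^2_m$ | $\{pr,sync\}$, $\{pr,sync,uis\}$ |
| 4 | $\mathrm{QKT}^3_m$ | $\{nl\}$ |
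| 5 | $\mathrm{QKT}^4_m$ | $\{nl,sync\}$ |
| 6 | $\mathrm{QKT}^{2,3}_m$ | $\{nl,pr\}$ |
| 7 | $\mathrm{QKT}^{1,4}_m$ | $\{nl,pr,sync\}$ |
| 8 | $\mathrm{QKT}^{2,3}_1$ | $\{nl,uis\}$, $\{nl,pr,uis\}$, with $m=1$ |
| 9 | $\mathrm{QKT}^{1,4,5}_m$, $\mathrm{QKTC}^{1,4,5}_m$ | $\{nl,sync,uis\}$, $\{nl,pr,sync,uis\}$ |

*Table 1: the completeness claims of Belardinelli and Lomuscio (2012, Theorem 2).*

The first obstacle is the Barcan formula for next-time,
$$\forall x\bigcirc\phi\to\bigcirc\forall x\phi, \tag{BF}$$
where $\phi$ is monodic and has at most $x$ free. It is valid on every QIS. The original paper takes it to be derivable, but it is not.

**Proposition 1.** *No extension of $\mathrm{QKT}_m$ or $\mathrm{QKTC}_m$ by axioms among KT1–KT5 proves $\forall x\bigcirc P(x)\to\bigcirc\forall xP(x)$.*

**Proof.** We use a single time line with a growing domain: $D_0=\{0\}$ and $D_n=\{0,1\}$ for $n>0$. All constants denote $0$, the predicate $P$ always holds of $0$ alone, and the other predicates are empty. At time $n$, quantifiers range over $D_n$. Temporal operators have their usual meaning, and both $K_i\psi$ and $C\psi$ mean $\psi$.

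Call a formula *good* if it holds at every time $n$ under every assignment into $D_n$. The first-order axioms and K, T1, T2 are good, and MP and Gen preserve goodness. Nec and T3 preserve goodness because an assignment into $D_n$ is also an assignment into every later domain. KT1 reduces to $\phi\wedge\bigcirc(\psi\wedge\neg\chi)\to\phi\,\mathcal U(\psi\,\mathcal U\neg\chi)$, which is good. The remaining axioms and C2 become trivial.

Thus every theorem is good. But at time $0$, $\forall x\bigcirc P(x)$ is true and $\bigcirc\forall xP(x)$ is false. $\square$

Adding BF repairs the first row.

**Theorem 1** (Completeness). *Let $m\ge1$ and $X\subseteq\{sync,uis\}$. A formula of $\mathcal L^1_m$ (resp. $\mathcal{LC}^1_m$) is valid on $\mathcal{QIS}^X_m$ iff it is provable in $\mathrm{QKT}_m+\mathrm{BF}$ (resp. $\mathrm{QKTC}_m+\mathrm{BF}$).*

No sound recursive calculus repairs any other row.

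**Theorem 2** (Non-axiomatisability). *Let $m\ge1$, and let $X\subseteq\{pr,nl,sync,uis\}$ contain $pr$ or $nl$.*

*(a) The set of monodic formulas valid on $\mathcal{QIS}^X_m$ is $\Pi^1_1$-hard, and hence not recursively enumerable. This holds already for sentences with one variable, no constants, predicates of arity at most one, and $K_1$ as the only epistemic operator.*

*(b) No extension of $\mathrm{QKT}_m$ or $\mathrm{QKTC}_m$ by axioms among BF and KT1–KT5 is complete for $\mathcal{QIS}^X_m$.*

## 4. The Completeness Proof

In this section $\vdash$ refers to either system of Theorem 1, and "formula" means a monodic formula of its language. Soundness is routine: the axioms hold throughout any QIS, and the rules preserve this property. For completeness, fix a consistent sentence $\phi$. We shall satisfy it in a synchronous QIS with a unique initial state.

On formulas with at most $x$ free, K and Nec make each $\Box$ monotone and distributive over conjunction. For such formulas we also have
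$$\vdash\forall x\Box\psi\to\Box\forall x\psi. \tag{1}$$
For $\bigcirc$ this is BF. For $K_i$, put $\theta=\forall xK_i\psi$. Ex and the S5 theorem $\bar K_iK_i\psi\to\psi$ give $\vdash\bar K_i\theta\to\psi$, so $\vdash\bar K_i\theta\to\forall x\psi$ by Gen. Now apply $K_i$ and use the S5 theorem $\theta\to K_i\bar K_i\theta$.

### 4.1 Worlds

Let $con\,\phi$ be the set of constants in $\phi$. A *name* is a member of $con\,\phi$ or a variable that does not occur in $\phi$. Fix a variable $x$ that is a name.

A *Henkin set* is a maximal consistent set $\Gamma$ of formulas such that $\forall y\psi\in\Gamma$ iff $\psi[y/u]\in\Gamma$ for all names $u$. Every consistent formula belongs to a Henkin set, by the usual construction (Henkin, 1949). One decides the formulas in turn and, on adding $\neg\forall y\psi$, also adds $\neg\psi[y/u]$ for a fresh variable $u$. This uses only first-order reasoning and stays within the monodic fragment.

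Define a finite set $\Sigma$ of formulas in three steps.

1. Take $\psi[y/x]$ for each subformula $\psi$ of $\phi$ with at most one free variable $y$.
2. Add $\bigcirc(\psi\,\mathcal U\chi)$ for each $\psi\,\mathcal U\chi$ present, and every $K_iC\psi$ for each $C\psi$ present.
3. Add $\psi[x/c]$ for each $\psi$ present and each $c\in con\,\phi$.

The resulting set is closed under steps 2 and 3. If a member has a modal main operator, its arguments are also members.

A *type* is a conjunction, in a fixed order, that chooses $\psi$ or $\neg\psi$ for each $\psi\in\Sigma$. For a Henkin set $\Gamma$ and a name $u$, let $tp_\Gamma(u)$ be the unique type $\mathfrak t$ with $\mathfrak t[x/u]\in\Gamma$. Let $T_\Gamma$ be the set of all the types $tp_\Gamma(u)$. Then $\Gamma$ contains the sentence
$$\alpha_\Gamma=\bigwedge_{\mathfrak t\in T_\Gamma}\exists x\,\mathfrak t\ \wedge\ \forall x\bigvee_{\mathfrak t\in T_\Gamma}\mathfrak t .$$

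The domain of our model is the disjoint union $\mathcal D=\mathbb N\sqcup con\,\phi$.

**Definition 6** (World). A *world* is a pair $w=(\Gamma,h)$, where $\Gamma$ is a Henkin set and $h$ maps $\mathcal D$ to names, such that $h(c)=c$ for $c\in con\,\phi$ and every name has infinitely many preimages in $\mathbb N$.

For $a\in\mathbb N$ and $\psi$ with at most $x$ free, write $w\Vdash\psi(a)$ when $\psi[x/h(a)]\in\Gamma$. Put
$$\mathfrak t_{w,a}=tp_\Gamma(h(a)),\qquad\beta_{w,a}=\alpha_\Gamma\wedge\mathfrak t_{w,a}.$$

We have $w\Vdash\beta_{w,a}(a)$, and theorems are closed under substitution of terms. Hence $\vdash\beta_{w,a}\to\psi$ implies $w\Vdash\psi(a)$. Conversely, if $\psi$ is a member of $\Sigma$ or the negation of one, then $w\Vdash\psi(a)$ implies $\vdash\mathfrak t_{w,a}\to\psi$. We use these two facts without further mention.

The set $\mathcal B$ of all formulas $\beta_{w,a}$ is finite, so all disjunctions below are finite. Moreover,
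$$\vdash\bigvee\mathcal B. \tag{2}$$
Otherwise some Henkin set $\Gamma$ would contain $\neg\bigvee\mathcal B$. But for a world $w=(\Gamma,h)$ with $h(0)=x$ we have $\beta_{w,0}\in\Gamma$.

**Definition 7.** For worlds $w$ and $v$:

- $wR_\bigcirc v$ iff, for all $\bigcirc\psi\in\Sigma$ and $a\in\mathbb N$, $\ w\Vdash(\bigcirc\psi)(a)\Leftrightarrow v\Vdash\psi(a)$.
- $wR_{K_i}v$ iff, for all $K_i\psi\in\Sigma$ and $a\in\mathbb N$, $\ w\Vdash(K_i\psi)(a)\Leftrightarrow v\Vdash(K_i\psi)(a)$.

Each $R_{K_i}$ is an equivalence relation. We write $[w]_i$ for the class of $w$.

### 4.2 Successors

The next lemma is the main step of the proof.

**Lemma 1.** *For every world $w$, every $a\in\mathbb N$ and every $\Box\in\{\bigcirc,K_1,\dots,K_m\}$,*
$$\vdash\beta_{w,a}\to\Box\bigvee\{\beta_{v,a}\mid wR_\Box v\}.$$

**Proof.** Call an ordered pair $(\psi,\chi)$ *compatible* if $\nvdash\psi\to\Box\neg\chi$. By (2) and Nec we have $\vdash\Box\bigvee\mathcal B$, and therefore
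$$\vdash\beta_{w,a}\to\Box\bigvee\{\beta\in\mathcal B\mid(\beta_{w,a},\beta)\text{ is compatible}\}.$$
Let $w=(\Gamma,h)$, and let $\beta=\alpha_\Delta\wedge tp_\Delta(u)$ be one of these disjuncts. It suffices to find a world $v=(\Delta,g)$ with $g(a)=u$ and $wR_\Box v$, since then $\beta=\beta_{v,a}$.

By monotonicity, both $(\mathfrak t_{w,a},tp_\Delta(u))$ and $(\alpha_\Gamma,\alpha_\Delta)$ are compatible. The latter fact has two consequences.

(i) *For each $\mathfrak t\in T_\Gamma$ there is $\mathfrak s\in T_\Delta$ with $(\mathfrak t,\mathfrak s)$ compatible.* Otherwise $\vdash\mathfrak t\to\Box\neg\bigvee T_\Delta$, and so $\vdash\mathfrak t\to\Box\neg\alpha_\Delta$. The consequent is a sentence, so $\vdash\exists x\,\mathfrak t\to\Box\neg\alpha_\Delta$. This gives $\vdash\alpha_\Gamma\to\Box\neg\alpha_\Delta$, a contradiction.

(ii) *For each $\mathfrak s\in T_\Delta$ there is $\mathfrak t\in T_\Gamma$ with $(\mathfrak t,\mathfrak s)$ compatible.* Otherwise $\vdash\bigvee T_\Gamma\to\Box\neg\mathfrak s$, and so $\vdash\alpha_\Gamma\to\forall x\Box\neg\mathfrak s$. By (1), $\vdash\alpha_\Gamma\to\Box\forall x\neg\mathfrak s$. Again this gives $\vdash\alpha_\Gamma\to\Box\neg\alpha_\Delta$.

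We now define $g$ so that $(\mathfrak t_{w,b},tp_\Delta(g(b)))$ is compatible for every $b\in\mathbb N$. Start with $g(c)=c$ for $c\in con\,\phi$ and $g(a)=u$. List the names as $u_0,u_1,\dots$, each occurring infinitely often. At step $j$, choose $b\in\mathbb N$ at which $g$ is still undefined and for which $(\mathfrak t_{w,b},tp_\Delta(u_j))$ is compatible, and set $g(b)=u_j$. Such a $b$ exists by (ii), because each type in $T_\Gamma$ equals $\mathfrak t_{w,b}$ for infinitely many $b$. After all these steps, use (i) to define $g$ on any remaining numbers. Then $v=(\Delta,g)$ is a world.

To check $wR_\Box v$, let $b\in\mathbb N$, and let $\chi$ be a member of $\Sigma$ or the negation of one. Then
$$\vdash\mathfrak t_{w,b}\to\Box\chi\quad\text{implies}\quad v\Vdash\chi(b). \tag{3}$$
Indeed, otherwise $\vdash\chi\to\neg\mathfrak t_{v,b}$, and $(\mathfrak t_{w,b},\mathfrak t_{v,b})$ would not be compatible.

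If $\Box=\bigcirc$ and $\bigcirc\psi\in\Sigma$, then $\mathfrak t_{w,b}$ implies $\bigcirc\psi$ or, by T1, $\bigcirc\neg\psi$, according to whether $w\Vdash(\bigcirc\psi)(b)$. If $\Box=K_i$ and $K_i\psi\in\Sigma$, then by 4 and 5 it implies $K_iK_i\psi$ or $K_i\neg K_i\psi$, according to whether $w\Vdash(K_i\psi)(b)$. In each case (3) gives the equivalence in Definition 7. $\square$

For a set $U$ of worlds and $a\in\mathbb N$, put $\theta_{U,a}=\bigvee\{\beta_{v,a}\mid v\in U\}$. By Lemma 1,
$$\vdash\theta_{U,a}\to\Box\theta_{U,a}\quad\text{whenever $U$ is closed under $R_\Box$.} \tag{4}$$

**Lemma 2.** *Let $w$ be a world and $a\in\mathbb N$.*

*(i) $w$ has an $R_\bigcirc$-successor.*

*(ii) If $\psi\,\mathcal U\chi\in\Sigma$ and $w\Vdash(\psi\,\mathcal U\chi)(a)$, then $v\Vdash\chi(a)$ for some $v$ reachable from $w$ in zero or more $R_\bigcirc$-steps.*

*(iii) If $K_i\psi\in\Sigma$, then $w\Vdash(K_i\psi)(a)$ iff $v\Vdash\psi(a)$ for all $v\in[w]_i$.*

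*(iv) If $C\psi\in\Sigma$, then $w\Vdash(C\psi)(a)$ iff $v\Vdash\psi(a)$ for all $v$ reachable from $w$ along $\bigcup_iR_{K_i}$.*

**Proof.** (i) Otherwise Lemma 1 gives $\vdash\beta_{w,a}\to\bigcirc\bot$. But $\vdash\neg\bigcirc\bot$ by Nec and T1.

(ii) Let $U$ be the set of worlds so reachable, and let $\theta=\theta_{U,a}$. If no $v\in U$ has $v\Vdash\chi(a)$, then $\vdash\theta\to\neg\chi\wedge\bigcirc\theta$ by (4). Rule T3 gives $\vdash\theta\to\neg(\psi\,\mathcal U\chi)$. Since $w\in U$, this contradicts the hypothesis.

(iii) From left to right, use Definition 7 and axiom T. From right to left, Lemma 1 gives $\vdash\beta_{w,a}\to K_i\psi$.

(iv) By C1, a world with $(C\psi)(a)$ also has $\psi(a)$ and $(K_iC\psi)(a)$. By (iii), $(C\psi)(a)$ therefore passes along each $R_{K_i}$. This proves the implication from left to right. Conversely, let $U$ be the set of reachable worlds and $\theta=\theta_{U,a}$. The hypothesis and (4) give $\vdash\theta\to\psi\wedge E\theta$. So $\vdash\theta\to C\psi$ by C2, and $w\Vdash(C\psi)(a)$. $\square$

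**Definition 8.** An infinite $R_\bigcirc$-path $w_0,w_1,\dots$ is *acceptable* if the following holds for all $n,a\in\mathbb N$ and $\psi\,\mathcal U\chi\in\Sigma$: $\ w_n\Vdash(\psi\,\mathcal U\chi)(a)$ iff there is $n'\ge n$ with $w_{n'}\Vdash\chi(a)$ and $w_j\Vdash\psi(a)$ for all $n\le j<n'$.

**Lemma 3.** *Every world begins an acceptable path.*

**Proof.** On any $R_\bigcirc$-path, T2 and Definition 7 give
$$w_n\Vdash(\psi\,\mathcal U\chi)(a)\iff w_n\Vdash\chi(a)\ \text{ or }\ \big(w_n\Vdash\psi(a)\text{ and }w_{n+1}\Vdash(\psi\,\mathcal U\chi)(a)\big). \tag{5}$$
Backward induction yields the right-to-left half of Definition 8. By (5) again, $(\psi\,\mathcal U\chi)(a)$ persists, accompanied by $\psi(a)$, for as long as $\chi(a)$ fails. It remains to ensure that $\chi(a)$ does not then fail forever.

Build the path in stages, assigning infinitely many stages to each of the countably many pairs $(a,\psi\,\mathcal U\chi)$. At every stage, first take one step by Lemma 2(i). If the stage is assigned to $(a,\psi\,\mathcal U\chi)$ and the last world has $(\psi\,\mathcal U\chi)(a)$, continue by Lemma 2(ii) to a world with $\chi(a)$. A requirement that stayed open forever would be met at a later stage assigned to it, so none does. $\square$

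### 4.3 The Model

For each acceptable path $w_0,w_1,\dots$ and each $k\ge1$, let $\mathcal R$ contain the run
$$r(n)=\begin{cases}\langle *,(n,*),\dots,(n,*)\rangle&\text{if }n<k,\\ \langle w_{n-k},(n,[w_{n-k}]_1),\dots,(n,[w_{n-k}]_m)\rangle&\text{if }n\ge k,\end{cases}$$
where $*$ is a new symbol. In the second case we say that $(r,n)$ *carries* $w_{n-k}$.

Put $I(c)=c$ for $c\in con\,\phi$, and let the other constants denote $0$. If $(r,n)$ carries $(\Gamma,h)$, put
$$I(P,r(n))=\{(a_1,\dots,a_l)\in\mathcal D^l\mid P(h(a_1),\dots,h(a_l))\in\Gamma\}.$$
At the other states all predicates are empty. The system $\mathcal P=\langle\mathcal R,\mathcal D,I\rangle$ is synchronous, and it has a unique initial state because $k\ge1$.

For an assignment $\sigma$, let $\psi^{h\sigma}$ be the result of replacing each free variable $y$ of $\psi$ by $h(\sigma(y))$. No capture occurs when $\psi$ is a subformula of $\phi$.

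**Lemma 4.** *If $(r,n)$ carries $w=(\Gamma,h)$, then for every subformula $\psi$ of $\phi$ and every $\sigma$,*
$$(\mathcal P^\sigma,r,n)\models\psi\iff\psi^{h\sigma}\in\Gamma .$$

**Proof.** We use induction on $\psi$. Atoms and Boolean connectives are immediate. The quantifier case holds because $\Gamma$ is a Henkin set and $h$ is onto the names.

Suppose the main operator of $\psi$ is modal, so that $\psi$ has at most one free variable $y$. If $\sigma(y)\in\mathbb N$, put $\psi'=\psi[y/x]$ and $a=\sigma(y)$. If $\sigma(y)$ is a constant $c$, put $\psi'=\psi[y/c]$ and $a=0$. If $\psi$ is a sentence, put $\psi'=\psi$ and $a=0$. In all cases $\psi'\in\Sigma$, and for every world $v=(\Delta,g)$,
$$\psi^{g\sigma}\in\Delta\iff v\Vdash\psi'(a).$$
The same equivalence relates the arguments of $\psi$ to those of $\psi'$.

The points $(r,n),(r,n+1),\dots$ carry an acceptable path. So the cases of $\bigcirc$ and $\mathcal U$ follow from Definitions 7 and 8 and the induction hypothesis.

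Every point $\sim_i$-related to $(r,n)$ carries a world in $[w]_i$. Conversely, every $v\in[w]_i$ is carried by such a point: take an acceptable path from $v$ and let $k=n$. So the cases of $K_i$ and $C$ follow from Lemma 2(iii) and (iv) and the induction hypothesis. $\square$

**Proof of Theorem 1.** Suppose $\psi$ is not provable, and let $\phi$ be the negation of its universal closure. Then $\phi$ is a consistent monodic sentence, so $\phi\in\Gamma$ for some world $(\Gamma,h)$. By Lemma 3 some point of $\mathcal P$ carries this world, and by Lemma 4 it satisfies $\phi$. Since $\mathcal P\in\mathcal{QIS}_m^{sync,uis}\subseteq\mathcal{QIS}_m^X$, the formula $\psi$ is not valid on $\mathcal{QIS}^X_m$. $\square$

## 5. Dealing with Perfect Recall and No Learning

One reduction covers all twelve remaining classes.

### 5.1 Recurring Dominoes

A *domino problem* is a tuple $\tau=(Z,H,V,d_*)$, where $Z$ is a finite set of tiles, $H,V\subseteq Z\times Z$, and $d_*\in Z$. A *solution* is a map $f:\mathbb N\times\mathbb N\to Z$ such that
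$$(f(j,n),f(j+1,n))\in H\quad\text{and}\quad(f(j,n),f(j,n+1))\in V\quad\text{for all }j,n,$$
and $f(0,n)=d_*$ for infinitely many $n$. We use the following published result.

**Theorem 3** (Harel, 1985, 1986). *The set of domino problems that have a solution is $\Sigma^1_1$-hard.*

Take a $0$-ary predicate $p$ and unary predicates $A$, $B$ and $P_d$ for $d\in Z$. Write $K$ for $K_1$, and $Q_d(x)$ for $KP_d(x)$. Let $\phi_\tau$ be the conjunction of the following sentences:

$$G\big((Kp\vee K\neg p)\wedge K(p\leftrightarrow\neg\bigcirc p)\big) \tag{6}$$

$$GK\forall x\big((A(x)\leftrightarrow\bigcirc A(x))\wedge(B(x)\leftrightarrow\bigcirc B(x))\big) \tag{7}$$

$$G\forall x\,\bar K\big(A(x)\wedge\exists xB(x)\big) \tag{8}$$

$$G\forall x\bigvee_{d\in Z}\Big(Q_d(x)\wedge\bigwedge_{e\ne d}\neg Q_e(x)\Big) \tag{9}$$

$$G\forall x\bigwedge_{(d,e)\notin V}\neg\big(Q_d(x)\wedge\bigcirc Q_e(x)\big) \tag{10}$$

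$$GK\bigwedge_{(d,e)\notin H}\neg\big(\exists x(A(x)\wedge Q_d(x))\wedge\exists x(B(x)\wedge Q_e(x))\big) \tag{11}$$

$$\exists x\,GF\,Q_{d_*}(x). \tag{12}$$

The sentence $\phi_\tau$ is computable from $\tau$. It has only one variable, so it is monodic.

Individuals represent columns and times represent rows. A point considered possible at which $A(a)$ and $B(b)$ hold declares column $b$ to be a right neighbour of column $a$.

### 5.2 From Solutions to Systems

**Definition 9.** A *clock system* is a QIS with a unique initial state in which, for every agent $i$, $(r,n)\sim_i(r',n')$ iff $n=n'$.

**Lemma 5.** *Every clock system satisfies $pr$, $nl$, $sync$ and $uis$, and validates KT1–KT5.*

**Proof.** For $pr$ take $k=n-1$ in Definition 3, and for $nl$ take $k=n+1$. The other two properties hold by definition.

Under a fixed assignment, $K_i\psi$ says that $\psi$ holds on all runs at the present time. This gives KT2, KT4 and KT5. The truth of $(K_i\phi)\,\mathcal UK_i\psi$ does not depend on the run, which gives KT3.

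If the antecedent of KT1 holds at time $n$, then $K_i\phi$ holds on every run at time $n$, and $\neg\chi$ holds at some $(r',n+1)$. The point $(r',n)$ witnesses the consequent. $\square$

**Lemma 6.** *If $\tau$ has a solution, then $\phi_\tau$ is satisfiable in a clock system with $m$ agents.*

**Proof.** Let $f$ be a solution. Take the domain $\mathbb N$ and runs $r_j$ for $j\in\mathbb N$, where
$$r_j(0)=\langle *,0,\dots,0\rangle,\qquad r_j(n+1)=\langle j,n+1,\dots,n+1\rangle .$$
At the initial state all predicates are empty. At $r_j(n+1)$, let $p$ hold iff $n$ is even, and interpret $A$ as $\{j\}$, $B$ as $\{j+1\}$, and $P_d$ as $\{a\mid f(a,n)=d\}$. Other symbols are interpreted arbitrarily.

This is a clock system, and $Q_d(a)$ holds at time $n+1$ iff $f(a,n)=d$. We check $\phi_\tau$ at $(r_0,1)$. Sentences (6), (7) and (9) are immediate. In (8), the witness for the individual $a$ lies on $r_a$. Sentences (10), (11) and (12) express the vertical, horizontal and recurrence conditions on $f$. $\square$

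### 5.3 From Systems to Solutions

**Lemma 7.** *If $\phi_\tau$ is satisfiable in a QIS with perfect recall or with no learning, then $\tau$ has a solution.*

**Proof.** Suppose $\phi_\tau$ holds at $(r,n_0)$. Let $W_n$ be the $\sim_1$-class of $(r,n_0+n)$. For a point $s=(r',l)$, write $s^+=(r',l+1)$.

*The runs move in step.* By (6), $p$ is constant on $W_n$, and it changes value between $s$ and $s^+$ whenever $s\in W_n$. Hence
$$s\in W_n\quad\text{implies}\quad s^+\notin W_n. \tag{13}$$
In particular, the classes $W_n$ and $W_{n+1}$ are distinct, and so disjoint. This excludes the first alternative of Definition 3 in both of the following cases.

- Assume no learning, and let $(r',l)\in W_n$. There is $k>l$ with $(r',k)\in W_{n+1}$ and $(r',l),\dots,(r',k-1)\in W_n$. By (13), $k=l+1$. Thus $s^+\in W_{n+1}$ for every $s\in W_n$.
- Assume perfect recall, and let $(r',l)\in W_{n+1}$. There is $k<l$ with $(r',k)\in W_n$ and $(r',k+1),\dots,(r',l)\in W_{n+1}$. By (13), $l=k+1$. Thus every point of $W_{n+1}$ is $s^+$ for some $s\in W_n$.

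*Neighbours can be chosen uniformly for finitely many rows.* Write $a\prec_nb$ if $A(a)$ and $B(b)$ hold together at some point of $W_n$. By (8), each $\prec_n$ is serial: every $a$ has some $b$ with $a\prec_n b$.

By (7), $A$ and $B$ keep their extensions from $s$ to $s^+$ for $s\in W_n$. So under no learning ${\prec_n}\subseteq{\prec_{n+1}}$ for all $n$, and under perfect recall ${\prec_{n+1}}\subseteq{\prec_n}$ for all $n$. In either case, for every $N$ the relation $\bigcap_{n\le N}{\prec_n}$ is serial, since it equals $\prec_0$ or $\prec_N$.

*The tiling.* By (9), for each $a$ and $n$ there is exactly one tile $d$ such that $Q_d(a)$ holds at $(r,n_0+n)$. Call it $\delta(a,n)$. Since $Q_d$ begins with $K$, the truth value of $Q_d(a)$ is constant on $W_n$. Therefore:

- by (10), $(\delta(a,n),\delta(a,n+1))\in V$;
- by (11), $a\prec_nb$ implies $(\delta(a,n),\delta(b,n))\in H$;
- by (12), there is an individual $a_*$ with $\delta(a_*,n)=d_*$ for infinitely many $n$.

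For each $N$, choose a sequence $a_*=a^N_0,a^N_1,\dots$ that follows $\bigcap_{n\le N}{\prec_n}$, and put $f_N(j,n)=\delta(a^N_j,n)$. The map $f_N$ meets all vertical constraints, and it meets the horizontal constraints in rows $0,\dots,N$. Its column $0$ is $\delta(a_*,\cdot)$, which does not depend on $N$.

As $Z$ is finite, some subsequence of $(f_N)$ converges pointwise to a map $f$. Each horizontal or vertical constraint involves two cells and holds for all large $N$, so $f$ meets it. Column $0$ of $f$ is $\delta(a_*,\cdot)$, in which $d_*$ occurs infinitely often. Hence $f$ is a solution. $\square$

**Proof of Theorem 2.** Let $\Lambda$ be any set of formulas that contains every $\mathcal L^1_m$-validity of $\mathcal{QIS}^X_m$, and whose members are all valid on clock systems. If $\tau$ has no solution, then $\neg\phi_\tau\in\Lambda$ by Lemma 7. If $\tau$ has a solution, then $\neg\phi_\tau\notin\Lambda$ by Lemma 6. By Theorem 3, $\Lambda$ is $\Pi^1_1$-hard.

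For (a), take $\Lambda$ to be the set of monodic validities of $\mathcal{QIS}^X_m$. This class contains all clock systems by Lemma 5, and the sentences $\neg\phi_\tau$ have the restricted form stated.

For (b), the theorems of any system in question are valid on clock systems, by Lemma 5 and the soundness of the basic axioms and rules. If the system were complete, its theorems would form such a set $\Lambda$. But they are recursively enumerable. $\square$

**Remark 1.** Theorem 2 does not depend on locating an error in the earlier argument, but two steps of Belardinelli and Lomuscio (2012) lack justification. Their Lemma 7 lifts one pair of types to a pair of state descriptions. It is then applied to sequences, in their Lemmas 11 and 19, although the lifts of consecutive pairs need not agree on the shared member. Also, their intermediate models have a separate epistemic relation for each individual. Their Lemma 2 merges these relations and alters the interpretation, without showing that other formulas keep their truth values at the altered points.

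## 6. Conclusions and Further Work

For every $m\ge1$, the monodic validities of $\mathcal{QIS}^X_m$, with or without common knowledge, are recursively axiomatisable exactly when $X\subseteq\{sync,uis\}$. In those cases the basic calculus together with BF suffices, and completeness rests on one lemma about renaming the individuals of a Henkin set. In the other cases, the points an agent considers possible encode a binary relation on individuals that changes monotonically over time, which is enough to express recurring tilings.

Our reduction applies both knowledge and temporal operators to formulas with a free variable. It therefore does not settle the fragments in which one of the two kinds of operator is applied to sentences only. These are natural places to look for first-order completeness results under perfect recall or no learning.
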